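# An exponential query gap between implicit and explicit methods for bilevel programs with once-differentiable inner objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Bilevel programs for model selection are solved either implicitly, by training to optimality at each trial value of the hyperparameters, or explicitly, by moving weights and hyperparameters together. This paper proves an exponential gap between the two strategies in the oracle model. We consider $m$ unconstrained hyperparameters, a nonnegative outer objective, and an inner objective that is strongly convex in the weights. Both objectives have Lipschitz gradients, but need not have continuous second derivatives. The target is a Goldstein-type relaxation of the KKT conditions. For suitable fixed problem constants and tolerances, every randomized implicit method needs $e^{\Omega(m)}$ training runs, even when it receives all local information about the inner objective at each trained model. A local grid search matches this bound up to the constant in the exponent. A deterministic explicit penalty method needs one training run and a number of gradient evaluations independent of dimension. On our hard problems, all stationary points of the penalty function of Moore, Bergeron and Bennett are global solutions. These problems are general bilevel programs and are not derived from SVM datasets.

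**Keywords** Model selection · Bilevel programming · Nonsmooth optimization · Oracle complexity · Penalty methods

## 1 Introduction

Many training objectives, including that of least squares support vector regression (SVR), have a Lipschitz gradient and a discontinuous second derivative. Such models are easy to train. Their hyperparameters are harder to select, because the validation error of the trained model is a nonsmooth, nonconvex function of them. Grid search copes with this, at a cost exponential in the number of hyperparameters.

Moore et al. (2011) divide model selection methods into two families. **Implicit** methods train a model to optimality and use the result to choose the next hyperparameters. Examples are grid search, the gradient method of Chapelle et al. (2002), and the ImpGrad algorithm of Moore et al. **Explicit** methods, such as their penalized bilevel programming (PBP) algorithm, also visit weights that are not optimal for the current hyperparameters. Moore et al. aim for scalability in the number of hyperparameters with both families. They expect explicit methods to save unnecessary training. They also observe that ImpGrad can stall, and suggest that a search among subgradients or a bundle method could improve it.

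This paper determines how far such improvements can go on general bilevel programs with once-differentiable inner objectives. We ask for a $(\delta,\varepsilon)$-KKT point, a condition implied by the gradient-based exit tests of both ImpGrad and PBP. For a strongly convex inner problem, $m$ unconstrained hyperparameters and fixed problem constants, the results are as follows.

| Method | Worst-case cost | Result |
|---|---|---|
| Any randomized implicit method | $e^{\Omega(m)}$ training runs, for suitable fixed constants and tolerances | Theorem 1 |
| Local grid search | $e^{O(m)}$ training runs, for fixed tolerances | Theorem 2 |
| A deterministic explicit method | One training run and $O(\delta^{-1}\varepsilon^{-2}\log\frac{2}{\delta\varepsilon})$ gradients | Theorem 3 |

So the advantage of explicit methods is not limited to the training they save. Untrained weights can carry information that takes exponentially many trained models to recover.

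The closest lower bounds are those of Kornowski and Shamir (2022) and Kornowski et al. (2024). They show that local algorithms need exponentially many queries to get near an approximately stationary point of a Lipschitz function. We borrow their two main devices: a cone of descent in a random direction, and an apex that the algorithm cannot hit. Their obstruction disappears once nearby gradients may be averaged, as proposed by Goldstein (1977). Randomized algorithms then have dimension-free guarantees (Zhang et al. 2020; Davis et al. 2022), which Grimmer and Jia (2023) extend to inequality constraints. The exponential bounds for Goldstein stationarity of Kornowski (2026) and Ding and Yuan (2026) accordingly concern deterministic algorithms.

Our bound allows both randomization and averaging of the constraint Jacobians, even averaging over the whole space. This requires two new ingredients. The first is an inner problem in which averaging cannot create a false KKT point. The second is an oscillating mask that hides the cone from all derivatives at the trained models while preserving the first property.

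Within bilevel optimization, Chen et al. (2023) prove hardness results when the inner problem is not strongly convex. Kwon et al. (2024) study an oracle that is reliable only near the trained model, and obtain polynomial lower bounds for smooth stochastic problems.

Our two upper bounds are simple, and their role is to complete the separation. The explicit algorithm is gradient descent on the known value-function penalty (Ye and Zhu 1995; Kwon et al. 2023; Lu and Mei 2023; Shen et al. 2023). We add a mean value argument that converts its output into a $(\delta,\varepsilon)$-KKT point.

Section 2 fixes notation, and Sect. 3 defines the problem class and the optimality condition. Sections 4 and 5 treat implicit and explicit methods. Section 6 constructs the hard problems, and Sect. 7 concludes. The longer proofs are in the appendices.

## 2 Notation and definitions

A prime denotes the transpose, except on functions of one real variable. Vectors carry the Euclidean norm, and $\hat z=z/\|z\|$. Matrix-valued variables carry the Frobenius norm, and derivatives carry the induced operator norms. The Jacobian of $F$ is $DF$, and $e_1$ is the first coordinate vector. Balls are closed, and homogeneous means positively homogeneous.

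For a locally Lipschitz map $F$, the generalized Jacobian $\partial F(z)$ is the convex hull of all limits of $DF(z_k)$ with $z_k\to z$. We use four facts. The first three are Theorem 2.6.6, Proposition 2.6.5 and Theorem 6.1.1 of Clarke (1990).

- **(F1)** If $\ell$ is scalar and continuously differentiable, then $\partial(\ell\circ F)(z)=\partial F(z)'\nabla\ell(F(z))$.
- **(F2)** $F(z_1)-F(z_0)=M(z_1-z_0)$ for some $M$ in the convex hull of the sets $\partial F(z)$, $z\in[z_0,z_1]$.
- **(F3)** If $z$ locally minimizes a locally Lipschitz $f$ subject to $F=0$, then $0\in\partial(\lambda_0f+\lambda'F)(z)$ for some $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$.
- **(F4)** If $DF$ lies almost everywhere in a closed convex set, then that set contains every $\partial F(z)$.

For (F4), note that the Jacobians of mollifications of $F$ lie in the set, and converge to $DF$ wherever $F$ is differentiable.

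## 3 Bilevel model selection problem

Let $w\in\mathbb R^n$ be the model weights and $\gamma\in\mathbb R^m$ the hyperparameters. The problem is

$$
\min_{w,\gamma}\ \mathcal L_{\rm out}(w,\gamma)\quad\text{s.t.}\quad w\in\arg\min_u\mathcal L_{\rm in}(u,\gamma).\tag{1}
$$

Write $w(\gamma)$ for the trained model, $\Phi(\gamma)=\mathcal L_{\rm out}(w(\gamma),\gamma)$ for its validation error, and $F=\nabla_w\mathcal L_{\rm in}$. The class $\mathcal P(L,\mu,\Delta)$ consists of the problems (1) in which

- both objectives have $L$-Lipschitz gradients in $(w,\gamma)$;
- $\mathcal L_{\rm in}$ is $\mu$-strongly convex in $w$;
- $\mathcal L_{\rm out}\ge0$ and $\Phi(0)\le\Delta$.

Put $\kappa=L/\mu\ge1$. We use the standard consequences

$$
\|w-w(\gamma)\|\le\|F(w,\gamma)\|/\mu,\qquad \|\nabla\mathcal L_{\rm out}\|^2\le2L\,\mathcal L_{\rm out}.\tag{2}
$$

The map $\gamma\mapsto(w(\gamma),\gamma)$ is $2\kappa$-Lipschitz. In every $M\in\partial F$, the square block belonging to the weights is symmetric and at least $\mu I$. We call it the *weight block*.

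**Definition 1** An *implicit method* knows $\mathcal L_{\rm out}$, the dimensions and the problem constants. It queries points $\gamma$ adaptively, possibly at random. Each query returns $w(\gamma)$ and the germ of $\mathcal L_{\rm in}$ at $(w(\gamma),\gamma)$, that is, its equivalence class under agreement on some neighborhood of that point. The output must be one of the queries. An *explicit method* may also evaluate $\nabla\mathcal L_{\rm in}$ at arbitrary pairs $(w,\gamma)$.

The germ determines all derivatives that exist at the trained model, as well as the full sets $\partial F$ and $\partial\Phi$ there. Computation between queries is unrestricted. Definition 1 therefore covers ImpGrad with exact training and any rule for choosing subgradients. It also covers bundle, gradient sampling and derivative-free methods applied to $\Phi$.

### 3.1 Optimality condition

We relax the KKT conditions for the constraint $F=0$ in the manner of Goldstein (1977) and Grimmer and Jia (2023).

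**Definition 2** Let $\mathcal B$ be the ball of radius $\delta$ about $(w(\gamma),\gamma)$. The point $\gamma$ is a *$(\delta,\varepsilon)$-KKT point* if

$$
\|\nabla\mathcal L_{\rm out}(z)+M'\lambda\|\le\varepsilon
$$

for some $z\in\mathcal B$, $\lambda\in\mathbb R^n$ and $M\in\operatorname{conv}\bigcup_{\tilde z\in\mathcal B}\partial F(\tilde z)$.

Let $f_\beta=\mathcal L_{\rm out}+\beta\|F\|^2$ denote the PBP penalty function. Parts (b) and (c) below correspond to the gradient-based exit tests of PBP and ImpGrad.

**Proposition 1** (Sources of KKT points)

(a) *A local minimizer of $\Phi+\varepsilon\|\cdot-\gamma_0\|$, for any $\gamma_0$ and $\varepsilon\ge0$, is a $(0,\varepsilon)$-KKT point.*

(b) *If $\|F(w,\gamma)\|\le\mu\delta$ and $\partial f_\beta(w,\gamma)$ contains a vector of norm at most $\varepsilon$, then $\gamma$ is a $(\delta,\varepsilon)$-KKT point.*

(c) *If $\|\nabla_\gamma\mathcal L_{\rm out}-B'H^{-1}\nabla_w\mathcal L_{\rm out}\|\le\varepsilon$ at $(w(\gamma),\gamma)$ for some $[H\ B]\in\partial F(w(\gamma),\gamma)$, then $\gamma$ is a $(0,\varepsilon)$-KKT point.*

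*Proof* For (a), apply (F3), the sum rule and (F1). If $\lambda_0=0$, then $M'\lambda=0$, which forces $\lambda=0$ because the weight block is nonsingular. Hence we may take $\lambda_0=1$. For (b), use (2) and (F1) with $\lambda=2\beta F$. For (c), take $\lambda=-H^{-1}\nabla_w\mathcal L_{\rm out}$. □

Definition 2 averages Jacobians and uses a single multiplier. Goldstein stationarity of $\Phi$ is a different condition, in which each averaged gradient comes with its own multiplier. Our theorems concern Definition 2.

## 4 Implicit model selection methods

If $\mathcal L_{\rm in}$ also has a Lipschitz Hessian and $\mathcal L_{\rm out}$ is Lipschitz, then $\Phi$ has a Lipschitz gradient (Ghadimi and Wang 2018). Implicit gradient descent then needs $O(\varepsilon^{-2})$ queries in any dimension. Our main result shows that no such bound holds on $\mathcal P(L,\mu,\Delta)$.

**Theorem 1** (Lower bound for implicit methods) *There are absolute constants $L\ge\mu>0$ and $c>0$ with the following property. Let*

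$$
1\le T\le\tfrac1{20}\,e^{(m-1)/4608}.
$$

*For every randomized implicit method making $T$ queries, there is a problem in $\mathcal P(L,\mu,1)$ with $m$ hyperparameters, $n\le3m^2$ weights and $\mathcal L_{\rm out}=\frac12(w_1+1)^2$ such that:*

(a) *$\min\Phi=0$. Yet with probability at least $9/10$, every query has $\Phi\ge1/2$, and no query is a $(\delta,\varepsilon)$-KKT point for any $\delta\le1/2$ and $\varepsilon<c/2$.*

(b) *$\|e_1+M'\lambda\|\ge c$ for every $\lambda$ and every convex combination $M$ of generalized Jacobians of $F$, taken anywhere in $\mathbb R^{n+m}$.*

(c) *For every $\beta>0$, each point with $0\in\partial f_\beta$ is a global solution of (1).*

Section 6 gives the construction and the appendices give the proof. Grid search on small balls attains the same exponential order.

**Theorem 2** (Local grid search) *Let $\delta,\varepsilon>0$ and $\Gamma=2\kappa(\sqrt{2L\Delta}+L\delta)$. On $\mathcal P(L,\mu,\Delta)$, a deterministic implicit method finds a $(\delta,\varepsilon)$-KKT point using at most*

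$$
1+\Big(1+\frac{8\kappa\Delta}{\delta\varepsilon}\Big)\Big(1+\frac{8\Gamma}{\varepsilon}\Big)^m
$$

*values of $\Phi$.*

*Proof* Put $\varrho=\delta/(2\kappa)$ and start at $\gamma=0$. While $\Phi(\gamma)\le\Delta$, (2) shows that $\Phi$ is $\Gamma$-Lipschitz on the ball of radius $\varrho$ about $\gamma$. Query an $\varepsilon\varrho/(4\Gamma)$-net of this ball with at most $(1+8\Gamma/\varepsilon)^m$ points. If one of them lowers $\Phi$ by at least $\varepsilon\varrho/4$, move there and repeat. There are at most $8\kappa\Delta/(\delta\varepsilon)$ moves.

When no move is possible, $\Phi\ge\Phi(\gamma)-\varepsilon\varrho/2$ on the ball. Hence a minimizer $\gamma^*$ of $\Phi+\varepsilon\|\cdot-\gamma\|$ over the ball is interior. By Proposition 1(a) it is a $(0,\varepsilon)$-KKT point. Since $(w(\gamma^*),\gamma^*)$ is within $\delta$ of $(w(\gamma),\gamma)$, the point $\gamma$ is a $(\delta,\varepsilon)$-KKT point. □

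## 5 Explicit model selection methods

We apply inexact gradient descent, jointly in $(w,\gamma)$, to the value-function penalty

$$
\Pi(w,\gamma)=\mathcal L_{\rm out}(w,\gamma)+\beta\big[\mathcal L_{\rm in}(w,\gamma)-\mathcal L_{\rm in}(w(\gamma),\gamma)\big].
$$

The parameters are

$$
\beta=\frac{\varepsilon+\sqrt{2L\Delta}}{\mu\delta},\qquad L_\beta=L(1+3\beta\kappa),\qquad k_{\rm in}=\Big\lceil\kappa\log\Big(1+\frac{4L}{\varepsilon}\sqrt{\frac{2\beta\Delta}{\mu}}\Big)\Big\rceil .
$$

**Algorithm 1** Explicit penalty algorithm

1. Train once, and set $(w,\gamma)=(w(0),0)$.
2. Starting from $w$, take $k_{\rm in}$ gradient steps of size $1/L$ on $\mathcal L_{\rm in}(\cdot,\gamma)$. Call the result $u$.
3. Set $d=\nabla\mathcal L_{\rm out}(w,\gamma)+\beta[\nabla\mathcal L_{\rm in}(w,\gamma)-\nabla\mathcal L_{\rm in}(u,\gamma)]$.
4. If $\|d\|\le3\varepsilon/4$, return $\gamma$. Otherwise replace $(w,\gamma)$ by $(w,\gamma)-d/L_\beta$ and go to step 2.

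**Theorem 3** (Dimension-free explicit bound) *On $\mathcal P(L,\mu,\Delta)$, Algorithm 1 returns a $(\delta,\varepsilon)$-KKT point within $1+11L_\beta\Delta/\varepsilon^2$ iterations. For fixed $L,\mu,\Delta$ and $\delta,\varepsilon\in(0,1]$, it uses $O(\delta^{-1}\varepsilon^{-2}\log\frac2{\delta\varepsilon})$ gradient evaluations after step 1, independently of $m$ and $n$.*

*Proof* By the envelope theorem and $F(w(\gamma),\gamma)=0$,

$$
\nabla\Pi(w,\gamma)=\nabla\mathcal L_{\rm out}(w,\gamma)+\beta\big[\nabla\mathcal L_{\rm in}(w,\gamma)-\nabla\mathcal L_{\rm in}(w(\gamma),\gamma)\big].\tag{3}
$$

This gradient is $L_\beta$-Lipschitz. Also $\Pi\ge0$, and $\Pi\le\Delta$ initially.

Whenever $\Pi\le\Delta$, strong convexity gives $\|w-w(\gamma)\|^2\le2\Delta/(\beta\mu)$. Each inner step multiplies the distance to $w(\gamma)$ by at most $1-1/\kappa$. Hence $\|d-\nabla\Pi\|\le\beta L\|u-w(\gamma)\|\le\varepsilon/4$. If the algorithm continues, then $\|\nabla\Pi\|\ge\varepsilon/2$, and $\Pi$ falls by at least

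$$
\frac{\|\nabla\Pi\|^2-\|d-\nabla\Pi\|^2}{2L_\beta}\ge\frac{3\varepsilon^2}{32L_\beta}.
$$

This proves the iteration bound.

At termination $\|\nabla\Pi\|\le\varepsilon$. The weight part of (3), together with (2), gives $\beta\|F\|\le\varepsilon+\sqrt{2L\Delta}$, so $\|w-w(\gamma)\|\le\delta$. By (F2), the bracket in (3) equals $A\binom{w-w(\gamma)}{0}$, where $A$ is an average of generalized Jacobians of $\nabla\mathcal L_{\rm in}$ along the segment. These matrices are symmetric, and their first $n$ rows belong to $\partial F$. If $M$ denotes the first $n$ rows of $A$, then $\nabla\Pi=\nabla\mathcal L_{\rm out}+M'\lambda$ with $\lambda=\beta(w-w(\gamma))$. □

**Corollary 1** (Separation) *Take $L,\mu,c$ from Theorem 1, and fix $0<\delta\le1/2$ and $0<\varepsilon<c/2$. As $m\to\infty$, the optimal worst-case number of implicit queries for finding a $(\delta,\varepsilon)$-KKT point on $\mathcal P(L,\mu,1)$ with probability at least $1/2$ is $e^{\Theta(m)}$. Algorithm 1 uses $O(1)$ oracle calls. On the problems of Theorem 1, its output satisfies $\Phi\le\frac12(\delta+\varepsilon/c)^2$.*

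*Proof* Only the last claim needs an argument. Since $\nabla\mathcal L_{\rm out}=(w_1+1)e_1$, Theorem 1(b) shows that the point $z$ in Definition 2 has $|z_1+1|\le\varepsilon/c$. Hence $|w_1(\gamma)+1|\le\delta+\varepsilon/c$. □

## 6 Construction of the hard problems

Assume $m\ge3$, and write the hyperparameters as $\gamma=(x,t)\in\mathbb R^{m-1}\times\mathbb R$.

The letter $K$ denotes a positive constant that may change between occurrences, and $O(a)$ denotes a quantity of norm at most $Ka$. These constants may depend on absolute parameters fixed in earlier lemmas. They never depend on the dimension, on the hidden direction $v$, or on a parameter that is still to be chosen.

For an inner objective $g$, let $\mathcal M(g)$ be the closed convex hull of all generalized Jacobians of its gradient with respect to the weights. The *margin* of a matrix $M$ is $\min_\lambda\|e_1+M'\lambda\|$. The goal is to keep all margins in $\mathcal M(\mathcal L_{\rm in})$ above an absolute constant.

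### 6.1 Inner problems with a prescribed solution

For $0<\alpha<1$, choose a smooth $\chi:[0,\infty)\to[0,1]$ and $\Lambda=\Lambda(\alpha)>2$ with

$$
\chi=1\text{ on }[0,2],\qquad\chi=0\text{ on }[\Lambda,\infty),\qquad|s\chi'(s)|\le\alpha,\qquad|s^2\chi''(s)|\le\alpha.
$$

This is the usual logarithmic cutoff: apply a fixed smooth step to a small multiple of $\log(s/2)$.

**Lemma 1** *Let $P$ be a smooth vector-valued map and $\sigma$ a smooth positive function on an open set. Suppose that, for some $A\ge1$,*

$$
\|P\|\le\sigma,\quad\|DP\|\le A,\quad\|D^2P\|\le A/\sigma,\quad\|\nabla\sigma\|\le1,\quad\|\nabla^2\sigma\|\le1/\sigma.
$$

*With $\chi$ evaluated at $\|a\|/\sigma(b)$, define*

$$
E_P(a,b)=\tfrac12\chi\,\|a-P(b)\|^2+\tfrac12(1-\chi)\|a\|^2 .
$$

*Then $E_P\ge0$, with equality exactly when $a=P(b)$, and*

$$
D(\nabla_aE_P)=[\,I\ \ -\chi DP\,]+O(A\alpha),\qquad\|\nabla^2E_P\|\le KA^2\Lambda.\tag{4}
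$$

When $P$ is homogeneous of degree one, we take $\sigma(b)=\|b\|$ and set $P(0)=0$ and $E_P(a,0)=\frac12\|a\|^2$. Then $E_P=\frac12\|a\|^2$ near every $(a,0)$ with $a\ne0$, and (4) holds there with $\chi DP$ read as zero. So $E_P$ is homogeneous of degree two and smooth away from the origin, and its gradient is Lipschitz.

### 6.2 A hidden cone that survives averaging

Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{48}]$ and $0$ on $[\frac1{24},\infty)$. For a unit vector $v\in\mathbb R^{m-1}$, let

$$
Q(x)=\frac{xx'}{\|x\|},\qquad N(x)=\|x\|\,\psi(v'\hat x).
$$

The weights at this stage are $p=(y,W)$, where $y=w_1$ is a scalar and $W$ is a square matrix of order $m-1$. With $z=(p,x)$, define

$$
g_0(z)=E_Q(W,x)+\eta\,E_N\big(y+\tfrac18v'x,\ x+\tfrac18Wv\big).\tag{5}
$$

This function is smooth outside a union $\Sigma$ of two proper linear subspaces, on which the arguments of $E_Q$ or of $E_N$ vanish.

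Put $s=v'\hat x$. Since $x+\frac18Q(x)v=(1+\frac s8)x$, the zeros of $g_0$ are the points $z(x)=(p(x),x)$, where

$$
p(x)=(\varphi(x),Q(x)),\qquad\varphi(x)=\|x\|\big[(1+\tfrac s8)\psi(s)-\tfrac s8\big],\qquad\varphi(0)=0.
$$

In particular,

$$
|\varphi(x)|\le\|x\|,\qquad\varphi(8v)=-1,\qquad\varphi(x)=\|x\|\ \text{ if }v'x\le\|x\|/48.\tag{6}
$$

Outside a cone about $v$, the trained model therefore does not depend on $v$.

**Lemma 2** *The parameters $\alpha$ and $\eta$ can be fixed as absolute constants so that:*

(a) *$\nabla g_0$ is $K$-Lipschitz, and $\nabla^2_{pp}g_0\succeq\frac\eta4I$ outside $\Sigma$.*

(b) *Every matrix in $\mathcal M(g_0)$ has margin at least an absolute constant $c_1>0$.*

(c) *For each $x^*\ne0$ there is $\tau=(\tau_p,\tau_x)$ with $\|\tau\|\le K$ and $\tau_y\ge1/32$ such that, for all $z\notin\Sigma$ and $x\ne0$,*

$$
\|\nabla^2g_0(z)\tau\|\le K\|\hat z-\hat z(x^*)\|,\qquad\|\tau_p-Dp(x)\tau_x\|\le K\|\hat z(x)-\hat z(x^*)\|.
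$$

### 6.3 Masking the derivatives

The Hessian of $g_0$ at a trained model still reveals $v$. Near the trained models, we replace the objective by one that is determined by the solution map alone. A plain squared distance would not do, because averages of its Hessians have margin zero. We therefore couple the replacement to extra weights that oscillate rapidly in $t$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Given $r\in(0,1]$ and $\omega\ge1$, put

$$
\zeta(z)=\vartheta(2\|z\|/r)\,\frac{(1,\hat z)}{\sqrt2},\qquad h(z,t)=\frac1\omega\big(\zeta(z)\sin\omega t,\ -\zeta(z)\cos\omega t\big),
$$

with $\zeta(0)=0$. The map $h$ is small. Its derivative

$$
q(z,t)=\partial_th=\big(\zeta(z)\cos\omega t,\ \zeta(z)\sin\omega t\big)
$$

is a unit vector that records $\hat z$ whenever $\|z\|\ge r/2$.

Add weights $U$ of the same dimension as $h$, and let $w=(p,U)$. Then $n=3(m-1)^2+2(m-1)+5\le3m^2$. Define

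$$
S(\gamma)=\big(p(x),\,h(z(x),t)\big),\qquad R=w-S(\gamma).
$$

Take a new cutoff $\chi$ with its own parameters $\alpha,\Lambda$, and form $E_h$ with $\sigma=1/\omega$. For $\theta>0$, set

$$
\begin{aligned}
g_1&=g_0(z)+E_h\big(U,(z,t)\big),\\
g_2&=\tfrac12\|R\|^2-\tfrac12R_y\;q(z(x),t)'R_U,\\
g&=(1-\pi)g_1+\pi g_2,\qquad\pi=\vartheta(\|x\|/r)\,\chi(\|R\|/\theta).
\end{aligned}\tag{7}
$$

Since $g_2\ge\frac14\|R\|^2$, we have $g\ge0$. Also $g(S(\gamma),\gamma)=0$.

Let $S^\circ$ and $g^\circ$ be $S$ and $g_2$ with $\varphi(x)$ replaced throughout by $\|x\|$. They depend on neither $v$ nor $\theta$. By (6),

$$
\|x\|>r\ \text{ and }\ v'x<\|x\|/48\quad\Longrightarrow\quad S(\gamma)=S^\circ(\gamma)\ \text{ and }\ g=g^\circ\text{ near }(S(\gamma),\gamma).\tag{8}
$$

**Lemma 3** *There are absolute constants $\alpha,L_2,\mu_2,c_2>0$ with the following property. For every $r\in(0,1]$, one can choose $\omega$ independently of $v$, and then $\theta$, so that $\nabla g$ is $L_2$-Lipschitz and every matrix in $\mathcal M(g)$ has weight block at least $\mu_2I$ and margin at least $c_2$.*

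### 6.4 Moving the apex

The mask does not cover the region $\|x\|\le r$. A small change of variables moves that region to a place that the method is unlikely to query.

**Lemma 4** *There are absolute constants $\alpha_3\in(0,\frac14]$ and $L,\mu,c>0$ with the following property. Let $g$ be as in Lemma 3. Let $\xi:\mathbb R^{m-1}\to\mathbb R^{m-1}$ be smooth, vanish for $\|x\|\ge1$, and satisfy $\|\xi\|,\|D\xi\|,\|D^2\xi\|\le\alpha_3$. Put $\mathcal L_{\rm out}=\frac12(y+1)^2$ and*

$$
\mathcal L_{\rm in}(w,x,t)=g\big(w,\ x-[1-\vartheta(\|w\|/10)]\,\xi(x),\ t\big).
$$

*This problem belongs to $\mathcal P(L,\mu,1)$ and has $\min\Phi=0$. All margins in $\mathcal M(\mathcal L_{\rm in})$ are at least $c$. The trained model is $S(x-\xi(x),t)$, and $\mathcal L_{\rm in}(w,x,t)=g(w,x-\xi(x),t)$ near each pair $(w(\gamma),\gamma)$.*

Appendix C chooses $r$, $\xi$ and $v$ against a given implicit method.

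## 7 Conclusions

For strongly convex inner problems that are only once differentiable, the choice between implicit and explicit methods can decide whether the query cost is exponential in the number of hyperparameters or independent of it. For the optimality condition studied here, no subgradient rule, bundle strategy or use of randomness lets an implicit method beat grid search in the worst case by more than a constant in the exponent.

The result has several limitations. The hard inner objectives are synthetic, so it remains open whether the SVR loss itself shows such a gap. The constants are absolute but far from practical values. A method that inspects the intermediate iterates of its training algorithm counts as explicit here. Finally, Theorem 3 concerns a value-function penalty. We give no iteration bound for the PBP algorithm itself, and we do not claim that the dependence on $\delta$ and $\varepsilon$ is optimal.

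## Appendix A: The unmasked problem

### A.1 Proof of Lemma 1

If $\chi<1$, then $a\ne0$ and $E_P>0$. If $a=P(b)$, then $\chi=1$. This identifies the zeros.

Write $E_P=\frac12\|a\|^2+\chi Z$ with $Z=\frac12\|P\|^2-a'P$. Then

$$
\nabla_aE_P=a-\chi P+Z\,\nabla_a\chi .
$$

Derivatives of the cutoff vanish unless $2\sigma\le\|a\|\le\Lambda\sigma$. In that range,

$$
|Z|\le2\sigma\|a\|,\qquad\|\nabla_aZ\|\le\sigma,\qquad\|\nabla_bZ\|\le2A\|a\|,
$$

$$
\|D_a^iD_b^j\chi\|\le K\alpha\,\|a\|^{-i}\sigma^{-j}\qquad(1\le i+j\le2).
$$

Hence each term of $D(\nabla_aE_P)$ that contains a derivative of $\chi$ is $O(A\alpha)$. The remaining terms give $[\,I\ \ -\chi DP\,]$.

On $\|a\|\le\Lambda\sigma$ we have $\|D_b^jZ\|\le KA^2\Lambda\sigma^{2-j}$ for $j=0,1,2$. The product rule bounds $\nabla^2_{bb}E_P$ by $KA^2\Lambda$. □

### A.2 Proof of Lemma 2

The maps $Q$ and $N$ are built from the norm, fixed scalar functions and multilinear maps of norm at most one. Their first three derivatives on the unit sphere are therefore bounded by absolute constants, and Lemma 1 applies with an absolute $A$. Moreover,

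$$
DQ(x)e=e\hat x'+\hat xe'-(\hat x'e)\hat x\hat x',\qquad v'\nabla N=s\psi(s)+(1-s^2)\psi'(s).
$$

Splitting $e$ into parts parallel and orthogonal to $x$ gives $\|DQ\|\le\sqrt2$. The second formula gives $v'\nabla N\le1/24$.

Take $\eta=\alpha/\Lambda$. By (4), for $z\notin\Sigma$ and any $\tau=(\tau_y,\tau_W,\tau_x)$,

$$
\begin{aligned}
\eta^{-1}D(\partial_yg_0)\,\tau&=\tau_y+\tfrac18v'\tau_x-u'\big(\tau_x+\tfrac18\tau_Wv\big)+O(\alpha\|\tau\|),\\
D(\nabla_Wg_0)\,\tau&=\tau_W-J\tau_x+O(\alpha\|\tau\|).
\end{aligned}\tag{A.1}
$$

Here $u$ and $J$ are $\nabla N$ and $DQ$ multiplied by their respective cutoffs. The contribution of $\eta E_N$ to the second line is $O(\eta\Lambda\|\tau\|)$ and is included in the error. We have

$$
\|u\|\le K,\qquad v'u\le\tfrac1{24},\qquad\|J\|\le2.\tag{A.2}
$$

*Part (a).* By (A.1), the $yy$, $yW$ and $WW$ blocks of the Hessian are $\eta(1+O(\alpha))$, $O(\eta)$ and $I+O(\alpha)$. For small $\alpha$, the quadratic form in $\tau_p$ is at least

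$$
\tfrac\eta2\tau_y^2-K\eta|\tau_y|\|\tau_W\|+\tfrac12\|\tau_W\|^2\ \ge\ \tfrac\eta4\|\tau_p\|^2 .
$$

The Lipschitz bound follows from (4) once $\alpha$ is fixed below.

*Part (b).* Conditions (A.2) are convex. Dividing a row by $\eta$ does not change the margin. By (F4), it therefore suffices to treat $M=M^*+O(\alpha)$, where $M^*$ consists of the main terms of (A.1) for some $(u,J)$ satisfying (A.2).

Define $G\in\mathbb R^{m-1}$ by

$$
G'e=u'\big(e+\tfrac18(Je)v\big)-\tfrac18v'e\qquad\text{for all }e.
$$

Then $\|G-u+\frac18v\|\le\frac14\|u\|$, so $\frac34\|u\|\le\|G\|+\frac18$. Consequently

$$
-\|G\|\le v'G\le\tfrac1{24}-\tfrac18+\tfrac14\|u\|\le-\tfrac1{24}+\tfrac13\|G\|,
$$

which gives $\|G\|\ge1/32$. The vector

$$
\tau=(\|G\|,\ J\hat G,\ \hat G)\tag{A.3}
$$

satisfies $M^*\tau=0$, $\|\tau\|\le K$ and $\tau_y\ge1/32$.

Suppose $\rho=\|e_1+M'\lambda\|\le1$. The weight block of $M^*$ is block triangular with identity diagonal blocks, and its inverse has norm at most $K$. For small $\alpha$ this gives $\|\lambda\|\le K$. Taking the inner product of $e_1+M'\lambda$ with $\tau$ yields $K\rho\ge\frac1{32}-K\alpha$. Now fix $\alpha$ small enough for the preceding steps and for this last expression to be at least $1/64$.

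*Part (c).* By homogeneity, assume $\|z(x^*)\|=1$. Then $\|x^*\|\ge1/\sqrt3$ by (6). Use (A.3) with $u=\nabla N(x^*+\frac18Q(x^*)v)$ and $J=DQ(x^*)$. The chain rule gives $G=\nabla\varphi(x^*)$ and $\tau=Dz(x^*)\hat G$. Differentiating $\nabla g_0(z(x))=0$ gives

$$
\nabla^2g_0(z(x))\,Dz(x)=0\qquad(x\ne0).\tag{A.4}
$$

In particular, $\nabla^2g_0(z(x^*))\tau=0$.

On the ball of radius $\|x^*\|/10$ about $z(x^*)$, both cutoffs in (5) equal one, and the arguments of $Q$ and $N$ have norm at least $\|x^*\|/2$. Hence $\|D^3g_0\|\le K$ there. The Hessian is homogeneous of degree zero, so the first inequality of (c) holds when $\|\hat z-z(x^*)\|\le1/20$. For other $z$ it follows from (a).

By (A.4), the $p$-part of $\nabla^2g_0(z(x))\tau$ equals $\nabla^2_{pp}g_0(z(x))\,(\tau_p-Dp(x)\tau_x)$. The second inequality follows from the first and from (a). □

## Appendix B: Proof of Lemma 3

We first show that every Jacobian of $\nabla_wg$ is close to a convex combination of matrices of two types. We then bound the margin of all such combinations.

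Write $\lambda=(\lambda_p,\nu)$ according to $w=(p,U)$, and let $\lambda_y$ be the first entry of $\lambda_p$. Write a direction in $(w,\gamma)$ as $\tau=(\tau_p,\tau_U,\tau_x,\tau_t)$, with $\tau_z=(\tau_p,\tau_x)$.

A matrix $M$ has *type 1* if

$$
\lambda'M\tau=\lambda_p'\,D(\nabla_pg_0)(z)\,\tau_z+\nu'(\tau_U-\tilde q\,\tau_t),\tag{B.1}
$$

where $z\notin\Sigma$ and $\tilde q=k\,q(z,t)$ for some $t$ and some $k\in[0,1]$. It has *type 2* if

$$
\lambda'M\tau=\big(\lambda_p-\tfrac12(\tilde q'\nu)e_1\big)'\big(\tau_p-Dp(x)\tau_x\big)+\big(\nu-\tfrac12\lambda_y\tilde q\big)'(\tau_U-\tilde q\,\tau_t),\tag{B.2}
$$

where $\|x\|\ge r/2$, $z=z(x)$ and $\tilde q=q(z,t)$ for some $t$. In the second case $\|\tilde q\|=1$.

In both cases we call $z$ the *location* and $\tilde q$ the *tag* of $M$. Both types have norm at most $K$, and their weight blocks are symmetric and at least $\frac\eta4I$.

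### B.1 The Hessian of the masked objective

Let $\alpha$ be given. Below, $K_r$ denotes a constant that may also depend on $r$.

The first two derivatives of $\zeta$ are bounded by $K_r$. Hence $\|D_zh\|\le K_r/\omega$ and $\|DD_zh\|\le K_r$. For large $\omega$, Lemma 1 applies to $h$ with $\sigma=1/\omega$ and $A=2$.

We also need the rows of the Hessian of $E_h$ that belong to $p$. We have

$$
\nabla_zE_h=\chi(\omega\|U\|)\,(D_zh)'(h-U),
$$

and $\|h-U\|\le2\Lambda/\omega$ on the support of the cutoff. So $\|D\nabla_zE_h\|\le K_r\Lambda/\omega$. Choose $\omega$ so large that this bound and $\|D_zh\|$ are at most $\alpha$. The choice does not involve $v$. By (4), $D\nabla_wg_1$ is then a type 1 matrix plus $O(\alpha)$ whenever $z\notin\Sigma$.

Next write $g_2=\frac12R'BR$, where $B=B(\gamma)$ is symmetric with spectrum in $[\frac12,\frac32]$. At a point with $R=0$ and $\|x\|\ge r/2$, we have $\nabla^2g_2=DR'\,B\,DR$, whose weight rows are $B\,DR$. Also

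$$
DR\,\tau=\big(\tau_p-Dp(x)\tau_x,\ \tau_U-q\,\tau_t\big)+O(\alpha\|\tau\|).
$$

Thus $D\nabla_wg_2$ at that point is a type 2 matrix plus $O(\alpha)$.

Near such a point $E_h=\frac12\|U-h\|^2$, and $U=h$ at the point itself. So both $\nabla^2g_1$ and $\nabla^2g_2$ are $O(1)$ at the point, with no dependence on $\Lambda$.

On the set $\{\|x\|\ge r/2,\ \|R\|\le r/40\}$, the third derivatives of $g_1,g_2$ and the second derivative of $S$ are bounded independently of $\theta$. For $g_0$ this follows by scaling the estimate in A.2. For the other terms it follows because $h$ and $q$ have bounded derivatives and $p$ is homogeneous.

Let $Z=g_2-g_1$. Both $Z$ and $\nabla Z$ vanish at $R=0$. For small $\theta$, Taylor's theorem along the segment from $(S(\gamma),\gamma)$ to $(w,\gamma)$ gives

$$
|Z|\le K\|R\|^2,\qquad\|\nabla Z\|\le K\|R\|
$$

on the support of $\pi$, where $\|R\|\le\Lambda\theta$. Since $\|DR\|\le K$, the bounds on $\chi$ give

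$$
\|R\|\,\|\nabla\pi\|+\|R\|^2\|\nabla^2\pi\|\le K\alpha+o(1)
$$

uniformly as $\theta\to0$. The $o(1)$ collects the terms containing $D^2S$ or a derivative of $\vartheta(\|x\|/r)$, each of which retains a factor $\|R\|$.

Apply the product rule to $g=g_1+\pi Z$. For small enough $\theta$ and $z\notin\Sigma$,

$$
\nabla^2g(w,\gamma)=(1-\pi)\nabla^2g_1(w,\gamma)+\pi\,\nabla^2g_2(S(\gamma),\gamma)+O(\alpha),\tag{B.3}
$$

where the second term is omitted if $\pi=0$. The function $\pi Z$ is smooth, so $\nabla g$ is locally Lipschitz. By (F2), (F4) and (B.3), it is $K\Lambda$-Lipschitz. Moreover, every matrix in $\mathcal M(g)$ is within $K\alpha$ of the closed convex hull of the two types.

### B.2 The margin of a convex combination

Let $M=\sum_ja_jM_j$ be a finite convex combination of matrices of the two types, with locations $z_j$ and tags $q_j$. Let $I_2$ index those of type 2. We show that $\rho=\|e_1+M'\lambda\|$ is bounded below by a positive constant independent of $\alpha$, $r$ and $\omega$.

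We may assume that $\rho$ is below a small absolute constant. The weight block $H$ satisfies $H\lambda=-e_1+O(\rho)$ and has spectrum in $[\eta/4,K]$. Therefore

$$
\|\lambda\|\le K,\qquad-\lambda_y=e_1'H^{-1}e_1+O(\rho)\ge1/K.\tag{B.4}
$$

Put $\bar q=\sum_ja_jq_j$, and take the direction $\tau_z=0$, $\tau_U=\bar q$, $\tau_t=1$. The terms containing $\nu$ in (B.1) and (B.2) sum to zero, leaving

$$
(e_1+M'\lambda)'\tau=\tfrac12\lambda_y\sum_{i\in I_2}a_i\,(1-q_i'\bar q).
$$

The definition of the tags gives

$$
q_i'q_j\le\tfrac12(1+\hat z_i'\hat z_j)=1-\tfrac14\|\hat z_i-\hat z_j\|^2.
$$

Together with (B.4), this yields

$$
\sum_{i\in I_2}\sum_ja_ia_j\|\hat z_i-\hat z_j\|^2\le K\rho.\tag{B.5}
$$

So if $\rho$ is small, either type 2 has little total weight, or the locations concentrate near one ray.

*Case 1: $\sum_{i\in I_2}a_i\le\sqrt\rho$.* Replace each type 2 matrix by any type 1 matrix. This changes $M'\lambda$ by $O(\sqrt\rho)$. By (B.1) and Lemma 2(b), the $z$-part of the new residual has norm at least $c_1$. Hence $c_1\le\rho+K\sqrt\rho$.

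*Case 2: $\sum_{i\in I_2}a_i>\sqrt\rho$.* By (B.5), some $i\in I_2$ satisfies $\sum_ja_j\|\hat z_i-\hat z_j\|^2\le K\sqrt\rho$. Its location has the form $z_i=z(x^*)$. Take $\tau_z$ from Lemma 2(c) at $x^*$, with $\tau_U=0$ and $\tau_t=0$. The two inequalities of that lemma, applied to (B.1) and (B.2) respectively, give $|\lambda'M_j\tau|\le K\|\hat z_i-\hat z_j\|$ for every $j$. By the Cauchy–Schwarz inequality,

$$
\tfrac1{32}\le\tau_y\le K\rho+|\lambda'M\tau|\le K\rho+K\rho^{1/4}.
$$

In both cases $\rho$ is at least a positive absolute constant. The bound passes to the closed convex hull.

### B.3 Stability of the margin

Suppose $M$ has margin at least $\bar c\in(0,1]$ and weight block at least $\bar\mu I$. Then

$$
\|\tilde M-M\|\le\bar c\bar\mu/8\quad\Longrightarrow\quad\tilde M\text{ has margin at least }\bar c/2.\tag{B.6}
$$

Indeed, the symmetric part of the weight block of $\tilde M$ is at least $\frac12\bar\mu I$. If $\|e_1+\tilde M'\lambda\|\le1$, it follows that $\|\lambda\|\le4/\bar\mu$, and so $\|(\tilde M-M)'\lambda\|\le\bar c/2$.

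The constants in B.2 do not depend on $\alpha$. Fix $\alpha$ so small that (B.6) applies to the error $K\alpha$ of B.1. Then $\Lambda$ is absolute too, and Lemma 3 follows. □

## Appendix C: The lower bound

### C.1 Proof of Lemma 4

Write $\mathcal L_{\rm in}=g\circ\Theta$. We have $D\Theta=I+O(\alpha_3)$ and $D^2\Theta=O(\alpha_3)$, so $\Theta$ is a diffeomorphism for small $\alpha_3$. It is the identity outside $\{\|w\|\le10,\ \|x\|\le1\}$. On that set $\|\nabla g\circ\Theta\|\le K$, because $\nabla g(0,0,t)=0$ and $\nabla g$ is Lipschitz.

The chain rule now gives

$$
\nabla^2\mathcal L_{\rm in}=(\nabla^2g)\circ\Theta+O(\alpha_3)
$$

almost everywhere. For small $\alpha_3$, Lemma 3, (F2), (F4) and (B.6) give absolute constants $L\ge1$, $\mu$ and $c$.

If $\|x\|\le1$, then (6) gives $\|S(x-\xi(x),t)\|\le\frac54\sqrt2+1<5$, so the factor $1-\vartheta(\|w\|/10)$ equals one nearby. If $\|x\|>1$, then $\xi$ vanishes nearby. In both cases $\mathcal L_{\rm in}=g(w,x-\xi(x),t)$ near $(S(x-\xi(x),t),x,t)$. This point is a zero of the nonnegative function $\mathcal L_{\rm in}$, so it gives the trained model.

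Finally, (6) gives $\Phi(0)\le\frac12(\frac54)^2<1$ and $\Phi(8v,0)=0$. □

### C.2 Proof of Theorem 1

Fix a method making $T$ queries. Extend it arbitrarily to sequences of answers that no problem in the class produces.

*Choice of scales.* Let $r_0=1$ and $r_{k+1}=\alpha_3r_k^2/(K_1T^2)$, where $K_1$ is a large absolute constant. Put $r=r_T/2$ and take $\omega$ from Lemma 3. This fixes $S^\circ$ and $g^\circ$.

For a given $\xi$, the *simulated run* answers a query $(x,t)$ with $S^\circ(x-\xi(x),t)$ and the corresponding germ of $g^\circ(w,x-\xi(x),t)$. It does not involve $v$.

*Hiding the apex.* We construct maps $\xi_k$ and nested balls $B_k$, with centers $\bar x_k$ and radii $r_k$, such that:

1. $\xi_k\equiv\bar x_k$ on $B_k$.
2. In the simulated run with $\xi_k$, the probability that one of the first $k$ queries has $x\in B_k$ is at most $k/(20T)$.

Start with $\xi_0=0$ and $\bar x_0=0$. Given stage $k<T$, fix a unit vector $e$ and consider the balls of radius $r_{k+1}$ centered at

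$$
\bar x_k+3jr_{k+1}e,\qquad j=1,\dots,20T.
$$

They are disjoint, and for large $K_1$ they lie within distance $r_k/2$ of $\bar x_k$. In the simulated run with $\xi_k$, one of them contains the $x$-part of query $k+1$ with probability at most $1/(20T)$. Call it $B_{k+1}$, and set

$$
\xi_{k+1}(x)=\xi_k(x)+\big[1-\vartheta(\|x-\bar x_k\|/r_k)\big](\bar x_{k+1}-\bar x_k).
$$

Property 1 holds by construction. For property 2, use the same random seed in the runs with $\xi_k$ and $\xi_{k+1}$. The two maps agree on the open complement of $B_k$. If the first $k$ queries under $\xi_k$ avoid $B_k$, then both runs receive the same first $k$ answers and make the same first $k+1$ queries. A union bound gives property 2.

Let $\xi=\xi_T$. Each increment, together with its first two derivatives, is bounded by $KTr_{k+1}/r_k^2\le\alpha_3/T$ for large $K_1$. So $\xi$ satisfies the hypotheses of Lemma 4. Since $\xi(\bar x_T)=\bar x_T$, every $x\notin B_T$ satisfies

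$$
\|x-\xi(x)\|\ge\tfrac34\|x-\bar x_T\|>r.
$$

With probability at least $19/20$, this holds at all $T$ simulated queries.

*Hiding the cone.* For fixed $\tilde x\ne0$ and $v$ uniform on the unit sphere of $\mathbb R^{m-1}$, the spherical cap bound (Ball 1997, Lemma 2.2) gives

$$
\Pr\{v'\tilde x\ge\|\tilde x\|/48\}\le e^{-(m-1)/4608}.
$$

The simulated run is independent of $v$. By a union bound and Fubini's theorem, there is a fixed $v$ for which, with probability at least $9/10$, every simulated query satisfies

$$
\|\tilde x\|>r\quad\text{and}\quad v'\tilde x<\|\tilde x\|/48,\qquad\text{where }\tilde x=x-\xi(x).\tag{C.1}
$$

*The real run.* Take the problem of Lemma 4 with this $v$ and $\xi$. That lemma gives part (b) and $\min\Phi=0$.

On the event (C.1), Lemma 4 and (8) show that the real and simulated answers agree at every simulated query. By induction the two runs coincide. Every query then has $w_1(\gamma)=\|\tilde x\|\ge0$, so $\Phi\ge1/2$. Within distance $1/2$ of such a trained model we have $w_1+1\ge1/2$, and part (b) gives

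$$
\|\nabla\mathcal L_{\rm out}+M'\lambda\|=\|(w_1+1)e_1+M'\lambda\|\ge c/2.
$$

This proves (a).

If $0\in\partial f_\beta(w,\gamma)$, then (F1) gives $(w_1+1)e_1+2\beta M'F=0$ for some $M\in\partial F(w,\gamma)$. Part (b) forces $w_1=-1$. Hence $M'F=0$, and $F=0$ because the weight block is nonsingular. The point is feasible for (1) with objective value zero, which proves (c). □

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of geometry* (pp. 1–58). Cambridge: Cambridge University Press.

Chapelle, O., Vapnik, V., Bousquet, O., & Mukherjee, S. (2002). Choosing multiple parameters for support vector machines. *Machine Learning*, *46*, 131–159.

Chen, L., Xu, J., & Zhang, J. (2023). On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. arXiv:2301.00712.

Clarke, F. H. (1990). *Optimization and nonsmooth analysis*. Philadelphia: SIAM.

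Davis, D., Drusvyatskiy, D., Lee, Y. T., Padmanabhan, S., & Ye, G. (2022). A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In *Advances in neural information processing systems 35* (pp. 6692–6703).

Ding, Y., & Yuan, Y. (2026). Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082.

Ghadimi, S., & Wang, M. (2018). Approximation methods for bilevel programming. arXiv:1802.02246.

Goldstein, A. A. (1977). Optimization of Lipschitz continuous functions. *Mathematical Programming*, *13*, 14–22.

Grimmer, B., & Jia, Z. (2023). Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690.

Kornowski, G. (2026). The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

Kornowski, G., Padmanabhan, S., & Shamir, O. (2024). On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. arXiv:2409.10323.

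Kornowski, G., & Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, *23*(314), 1–44.

Kwon, J., Kwon, D., & Lyu, H. (2024). On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.

Kwon, J., Kwon, D., Wright, S., & Nowak, R. (2023). A fully first-order method for stochastic bilevel optimization. In *International conference on machine learning*.

Lu, Z., & Mei, S. (2023). First-order penalty methods for bilevel optimization. arXiv:2301.01716.

Moore, G., Bergeron, C., & Bennett, K. P. (2011). Model selection for primal SVM. *Machine Learning*, *85*, 175–208.

Shen, H., Xiao, Q., & Chen, T. (2023). On penalty-based bilevel gradient descent method. arXiv:2302.05185.

Ye, J. J., & Zhu, D. L. (1995). Optimality conditions for bilevel programming problems. *Optimization*, *33*, 9–27.

Zhang, J., Lin, H., Jegelka, S., Sra, S., & Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. In *International conference on machine learning* (pp. 11173–11182).
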